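# A Direct Proof of Strong Duality for a Pair of Higher-Order Symmetric Multiobjective Programs over Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the strong duality theorem of Kailey and Sonali for higher-order nondifferentiable multiobjective symmetric dual programs over cones. The hypotheses are theirs: definite Hessians, independent gradients, a span condition, compatibility of the auxiliary functions at zero, and an ordering cone containing the nonnegative orthant. Second derivatives are needed only at the given weakly efficient point. The Fritz John system of the original proof is replaced by one inequality, obtained by differentiating the objective along a feasible curve. Weak duality under higher-order $K$-$\eta$-convexity, which yields efficiency of the dual point, is also proved, and converse duality follows by symmetry.

*2020 Mathematics Subject Classification.* 90C29; 90C46; 49N15

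*Keywords.* Multiobjective programming, Symmetric duality, Cones, Support functions, Feasible curves

## 1. Introduction

A dual pair of programs is symmetric when dualizing twice returns the original program. Dorn [6] constructed such pairs for quadratic programs. Dantzig et al. [3] treated nonlinear kernels, and Bazaraa and Goode [1] replaced the sign constraints by cone constraints. Higher-order duals originate with Mangasarian [12].

Gupta and Kailey [7] studied second-order multiobjective symmetric duality over cones. Kailey and Sonali [10] extended their model to higher order and allowed support functions in the objectives. The main result of [10] is a strong duality theorem: under nondegeneracy and compatibility conditions, a weakly efficient primal point gives a feasible dual point with the same objective value. For related models, Debnath et al. [4] removed a hypothesis from a strong duality theorem, and Sethi et al. [14] repaired a converse duality theorem.

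The only proof of the theorem of [10] known to us is the original one. It takes the Fritz John route, as Craven and Mond [2] did for converse duality. It invokes the multiplier rule of [15] for a program with a nonsmooth objective and writes down a system of nine relations. It then excludes a vanishing objective multiplier, identifies the multipliers, and recovers the dual constraints from them.

In this paper, the same theorem is proved under the same hypotheses without that system. The Hessian hypothesis lets us steer the constraint function along any segment of its admissible set. The independence of the gradients lets us keep the vector kernel $f$ constant to first order at the same time. All components of the objective then change at a common rate, and weak efficiency forbids this rate to be negative. Three substitutions in the resulting inequality give the theorem. Beyond differential calculus, only the existence of a minimum on a ball and elementary convex separation are used.

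Several ingredients are classical. Nondegeneracy of a gradient constraint has been exploited since the early converse duality theorems of Hanson [8], Huard [9] and Mangasarian [11]. The cancellation in our derivative is the envelope identity for the Legendre transformation, whose use in duality goes back to Dennis [5]. The weak duality argument, the last use of the span condition, and the substitutions $x=0$ and $x=2\bar x$ follow [10].

## 2. Notations and preliminaries

Let $K\subset R^k$ be a closed convex pointed cone with $R^k_+\subseteq K$, and let $e=(1,\dots,1)^T\in R^k$. Sums over $i$ run from $1$ to $k$.

**Definition 2.1.** In a $K$-minimization problem, a feasible point with value $\bar\phi$ is *weakly efficient* if no feasible value $\phi$ satisfies $\bar\phi-\phi\in\operatorname{int}K$. It is *efficient* if none satisfies $\bar\phi-\phi\in K\setminus\{0\}$. For $K$-maximization the differences are reversed.

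Since $R^k_+\subseteq K$, no feasible value is smaller in every component than the value at a weakly efficient point of a minimization problem.

**Definition 2.2.** The *positive polar* of a cone $C$ is $C^*=\{\zeta:\zeta^Tx\ge0\text{ for all }x\in C\}$. The *support function* of a nonempty compact convex set $E$ is $\sigma_E(x)=\max_{w\in E}x^Tw$.

We use two textbook facts [13, Sections 11 and 14]. First, disjoint nonempty closed convex sets, one of them compact, are strongly separated by a hyperplane. Second, $C^{**}=C$ for a closed convex cone $C$, so that
$$\inf_{\zeta\in C^*}x^T\zeta=\begin{cases}0,&x\in C,\\-\infty,&x\notin C.\end{cases}\tag{1}$$

**Definition 2.3** ([10]). Let $X\subseteq R^l$ be open, and let $\phi:X\to R^k$ and $\gamma_1,\dots,\gamma_k:R^l\to R$ be differentiable. Given $\eta:X\times X\to R^l$, the map $\phi$ is *higher-order $K$-$\eta$-convex at $u$ with respect to $\gamma$* if, for all $x\in X$ and $q_1,\dots,q_k\in R^l$, the vector with components
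$$\phi_i(x)-\phi_i(u)-\gamma_i(q_i)+q_i^T\nabla\gamma_i(q_i)-\eta(x,u)^T[\nabla\phi_i(u)+\nabla\gamma_i(q_i)]$$
belongs to $K$.

For continuously differentiable $\Phi$, the next lemma is a case of the implicit function theorem. We prove it so that no continuity of second derivatives has to be assumed.

**Lemma 2.1.** *Let $\ell(t,p)$ be a real function, defined for small $|t|$ and $p\in R^m$ and differentiable in $p$. Suppose that $\Phi=\nabla_p\ell$ vanishes at $(0,\bar p)$ and is differentiable there, and that $M=\nabla_p\Phi(0,\bar p)$ is positive or negative definite. Then, for small $t>0$, $\Phi(t,\cdot)$ has a zero $p(t)=\bar p+O(t)$.*

*Proof.* Changing the sign of $\ell$ if necessary, let $M$ be positive definite. With $\mu=\partial_t\Phi(0,\bar p)$, we have $\Phi(t,\bar p+t\omega)=t(\mu+M\omega)+o(t)$ uniformly for bounded $\omega$. Choose $\rho$ so large that $\omega^T(\mu+M\omega)\ge1$ whenever $|\omega|=\rho$. For small $t>0$, the outward derivative of $\ell(t,\cdot)$ is then positive on the boundary of the ball $|p-\bar p|\le\rho t$. Its minimum over the ball is therefore attained at an interior point, where $\Phi=0$. □

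## 3. Problem Formulation

Let $C_1\subseteq R^n$ and $C_2\subseteq R^m$ be closed convex cones, contained in open sets $S_1$ and $S_2$ respectively. Let $E\subset R^n$ and $D\subset R^m$ be nonempty compact convex sets. For $i=1,\dots,k$, let
$$f_i:S_1\times S_2\to R,\qquad h_i:S_1\times S_2\times R^m\to R,\qquad g_i:S_1\times S_2\times R^n\to R$$
be differentiable. Write $p=(p_1,\dots,p_k)$ and $q=(q_1,\dots,q_k)$, and abbreviate
$$r_i(x,y,p_i)=\nabla_yf_i(x,y)+\nabla_{p_i}h_i(x,y,p_i),$$
$$r=\sum\lambda_ir_i,\qquad H=\sum\lambda_i\big[h_i(x,y,p_i)-p_i^T\nabla_{p_i}h_i(x,y,p_i)\big],$$
$$s=\sum\lambda_i\big[\nabla_xf_i(u,v)+\nabla_{q_i}g_i(u,v,q_i)\big],\qquad G=\sum\lambda_i\big[g_i(u,v,q_i)-q_i^T\nabla_{q_i}g_i(u,v,q_i)\big].$$
In this notation the programs of [10] read as follows.

**Primal Problem (PP)**
$$K\text{-minimize}\quad S(x,y,\lambda,p)=f(x,y)+\big[\sigma_E(x)-y^Tr+H\big]e$$
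$$\text{subject to}\quad z-r\in C_2^*,\quad z\in D,\quad x\in C_1,\quad\lambda\in\operatorname{int}K^*,\quad\lambda^Te=1.$$

**Dual Problem (DP)**
$$K\text{-maximize}\quad T(u,v,\lambda,q)=f(u,v)+\big[-\sigma_D(v)-u^Ts+G\big]e$$
$$\text{subject to}\quad w+s\in C_1^*,\quad w\in E,\quad v\in C_2,\quad\lambda\in\operatorname{int}K^*,\quad\lambda^Te=1.$$

A subscript $\bar\lambda$ on (PP) or (DP) means that $\lambda$ is fixed at $\bar\lambda$.

**Theorem 3.1.** *(Weak Duality) Let $(x,y,\lambda,z,p)$ and $(u,v,\lambda,w,q)$ be feasible for (PP) and (DP) respectively. Suppose that*

(i) *$f(\cdot,v)+(\cdot)^Tw\,e$ is higher-order $K$-$\eta_1$-convex at $u$ with respect to $g(u,v,\cdot)$,*

(ii) *$-f(x,\cdot)+(\cdot)^Tz\,e$ is higher-order $K$-$\eta_2$-convex at $y$ with respect to $-h(x,y,\cdot)$,*

(iii) *$\eta_1(x,u)+u\in C_1$ and $\eta_2(v,y)+y\in C_2$.*

*Then $S(x,y,\lambda,p)-T(u,v,\lambda,q)\notin-K\setminus\{0\}$.*

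*Proof.* Put $F=\lambda^Tf$. Pairing (i) and (ii) with $\lambda\in K^*$, and then using (iii) and the constraints, gives
$$F(x,v)-F(u,v)+(x-u)^Tw-G\ \ge\ \eta_1(x,u)^T(w+s)\ \ge\ -u^T(w+s),$$
$$F(x,y)-F(x,v)+(v-y)^Tz+H\ \ge\ \eta_2(v,y)^T(z-r)\ \ge\ -y^T(z-r).$$
Since $x^Tw\le\sigma_E(x)$ and $v^Tz\le\sigma_D(v)$, it follows that
$$\lambda^TT\le F(x,v)+\sigma_E(x)-\sigma_D(v)\le\lambda^TS.$$
But $\lambda\in\operatorname{int}K^*$ is strictly negative on $-K\setminus\{0\}$. □

The next theorem is Theorem 3.2 of [10]. Its hypotheses involve second derivatives, and the proof in [10] differentiates $\nabla_yf_i$ and $\nabla_{p_i}h_i$ in all their arguments at the given point. We make this tacit assumption explicit. Derivatives written without arguments are evaluated at that point.

**Theorem 3.2.** *(Strong Duality) Let $(\bar x,\bar y,\bar\lambda,\bar z,\bar p)$ be a weakly efficient solution of (PP) at which each $\nabla_yf_i$ and $\nabla_{p_i}h_i$ is differentiable. Put*
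$$N=\sum\bar\lambda_i\nabla_{yy}f_i\,\bar p_i,\qquad V=\operatorname{span}\{\nabla_yf_i+\nabla_{p_i}h_i-\nabla_yh_i,\ \nabla_yf_i:\ i=1,\dots,k\}.$$
*Suppose that*

(i) *each $\nabla_{p_ip_i}h_i$ is positive or negative definite,*

(ii) *$\nabla_yf_1,\dots,\nabla_yf_k$ are linearly independent,*

(iii) *$N\notin V\setminus\{0\}$,*

(iv) *$\bar p\ne0$ implies $N\ne0$,*

(v) *at $(\bar x,\bar y,0)$,*
$$\sum\bar\lambda_ih_i=\sum\bar\lambda_ig_i,\qquad\sum\bar\lambda_i\nabla_yh_i=\sum\bar\lambda_i\nabla_{p_i}h_i=0,\qquad\sum\bar\lambda_i\nabla_xh_i=\sum\bar\lambda_i\nabla_{q_i}g_i.$$

*Then,*

(I) *there is $\bar w\in E$ for which $(\bar x,\bar y,\bar\lambda,\bar w,\bar q=0)$ is feasible for $(DP)_{\bar\lambda}$, and*

(II) *$S(\bar x,\bar y,\bar\lambda,\bar p)=T(\bar x,\bar y,\bar\lambda,0)$.*

*If, in addition, the hypotheses of Theorem 3.1 hold for all feasible solutions of $(PP)_{\bar\lambda}$ and $(DP)_{\bar\lambda}$, then this point is efficient for $(DP)_{\bar\lambda}$.*

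(Hypothesis (vi) of [10] is our standing assumption on $K$.)

*Proof.* Fix $\lambda=\bar\lambda$, and let $\bar r_i$ and $\bar r$ be the values of $r_i$ and $r$ at the given point. The constraints involving $z$ can be met exactly when $r$ lies in the convex set $A=D-C_2^*$.

*Step 1: one inequality.* Let $x\in C_1$ and $a\in A$, and put $\xi=x-\bar x$ and $b=a-\bar r$. Let $d\in R^m$ satisfy
$$\xi^T\nabla_xf_i+d^T\nabla_yf_i=0,\qquad i=1,\dots,k.\tag{2}$$
We claim that
$$\begin{aligned}\theta:={}&\sigma_E(x)-\sigma_E(\bar x)-\bar y^Tb+\sum\bar\lambda_i\big[\xi^T\nabla_xh_i-d^T(\bar r_i-\nabla_yh_i)\big]\\&+\sum\bar\lambda_i\,\bar p_i^T\big(\nabla_{yx}f_i\,\xi+\nabla_{yy}f_i\,d-b\big)\ \ge\ 0,\end{aligned}\tag{3}$$
where $\nabla_{yx}f_i$ is the Jacobian of $\nabla_yf_i$ with respect to $x$.

Set $x_t=\bar x+t\xi$ and $y_t=\bar y+td$. By (i), Lemma 2.1 applies to
$$\ell(t,p_i)=h_i(x_t,y_t,p_i)+p_i^T\big[\nabla_yf_i(x_t,y_t)-\bar r_i-tb\big].$$
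For small $t>0$, it gives $p_i(t)=\bar p_i+O(t)$ with
$$r_i(x_t,y_t,p_i(t))=\bar r_i+tb.\tag{4}$$
Along this curve $x_t\in C_1$, $y_t\in S_2$ and $r=(1-t)\bar r+ta\in A$. Thus the curve is feasible, with a suitable $z$ for each $t$.

Let $\Delta$ denote the increment from $0$ to $t$. By (2), the convexity of $\sigma_E$, and (4),
$$\Delta f=o(t),\qquad\Delta\sigma_E\le t\big[\sigma_E(x)-\sigma_E(\bar x)\big],\qquad\Delta(y^Tr)=t(d^T\bar r+\bar y^Tb)+o(t).$$
In the increment of $h_i-p_i^T\nabla_{p_i}h_i$, the two terms $(\Delta p_i)^T\nabla_{p_i}h_i$ cancel. Also $\Delta(\nabla_{p_i}h_i)=tb-\Delta(\nabla_yf_i)$ by (4). Hence
$$\Delta\big(h_i-p_i^T\nabla_{p_i}h_i\big)=t\big[\xi^T\nabla_xh_i+d^T\nabla_yh_i+\bar p_i^T(\nabla_{yx}f_i\,\xi+\nabla_{yy}f_i\,d-b)\big]+o(t).$$
Adding these contributions, every component of $\Delta S$ is at most $t\theta+o(t)$. If $\theta<0$, all components of $S$ would strictly decrease, contrary to weak efficiency. This proves (3).

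*Step 2: $\bar p=0$.* Take $x=\bar x$, $a=\bar r$ and any $d\in V^\perp$. Then (2) holds, and by the symmetry of the Hessians (3) reduces to $d^TN\ge0$. The same applies to $-d$, so $N\in V$. Now (iii) gives $N=0$, and (iv) gives $\bar p=0$.

*Step 3: the dual point.* Let $c$ be the value of $s$ at $(\bar x,\bar y,\bar\lambda,0)$, and put $\varphi(x)=\sigma_E(x)+c^Tx$. By (ii), the system (2) has a solution $d$ for every $x\in C_1$. By $\bar p=0$, (v) and (2), the first sum in (3) equals $\xi^Tc$ and the second vanishes. Therefore (3) becomes
$$\varphi(x)-\varphi(\bar x)\ \ge\ \bar y^T(a-\bar r)\qquad\text{for all }x\in C_1,\ a\in A.\tag{5}$$

Taking $x=\bar x$ in (5) gives
$$\bar y^T\bar r=\sup_{a\in A}\bar y^Ta=\sigma_D(\bar y)-\inf_{\zeta\in C_2^*}\bar y^T\zeta.$$
By (1), $\bar y\in C_2$ and $\bar y^T\bar r=\sigma_D(\bar y)$.

Taking $a=\bar r$ in (5) shows that $\bar x$ minimizes the positively homogeneous function $\varphi$ on $C_1$. The choices $x=0$ and $x=2\bar x$ give $\varphi(\bar x)=0$, so $\varphi\ge0$ on $C_1$. If the compact convex set $c+E$ missed $C_1^*$, separation would give an $x$ with
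$$\varphi(x)=\max_{w\in E}x^T(c+w)<\inf_{\zeta\in C_1^*}x^T\zeta.$$
By (1), this would mean $x\in C_1$ and $\varphi(x)<0$, which is impossible. So $c+\bar w\in C_1^*$ for some $\bar w\in E$, and (I) holds.

Statement (II) follows from (v) and the two equalities just found:
$$S(\bar x,\bar y,\bar\lambda,0)-T(\bar x,\bar y,\bar\lambda,0)=\Big[\varphi(\bar x)+\sigma_D(\bar y)-\bar y^T\bar r+\sum\bar\lambda_i(h_i-g_i)(\bar x,\bar y,0)\Big]e=0.$$

Finally, suppose that a feasible value $T'$ of $(DP)_{\bar\lambda}$ satisfies $T'-T(\bar x,\bar y,\bar\lambda,0)\in K\setminus\{0\}$. Then (II) gives $S(\bar x,\bar y,\bar\lambda,\bar p)-T'\in-K\setminus\{0\}$, which is excluded under the hypotheses of Theorem 3.1. □

**Remark 3.1.** Hypothesis (ii) may be weakened to linear independence of the vectors $\nabla_yf_i-\nabla_yf_1$, $i=2,\dots,k$. Under this condition, $d$ can be chosen so that the left sides of (2) have a common value $\tau$. Step 1 then gives $\theta+\tau\ge0$, and Step 2 is unchanged. In Step 3 the first sum in (3) equals $\xi^Tc-\tau$, so (5) again holds.

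**Theorem 3.3.** *(Converse Duality) Let $(\bar u,\bar v,\bar\lambda,\bar w,\bar q)$ be a weakly efficient solution of (DP) at which each $\nabla_xf_i$ and $\nabla_{q_i}g_i$ is differentiable. Suppose that hypotheses (i)–(v) of Theorem 3.2 hold at this point after the interchanges $x\leftrightarrow y$, $p\leftrightarrow q$ and $h\leftrightarrow g$ in the notation for functions and derivatives. Then,*

(I) *there is $\bar z\in D$ for which $(\bar u,\bar v,\bar\lambda,\bar z,\bar p=0)$ is feasible for $(PP)_{\bar\lambda}$, and*

(II) *$S(\bar u,\bar v,\bar\lambda,0)=T(\bar u,\bar v,\bar\lambda,\bar q)$.*

*If, in addition, the hypotheses of Theorem 3.1 hold for all feasible solutions of $(PP)_{\bar\lambda}$ and $(DP)_{\bar\lambda}$, then this point is efficient for $(PP)_{\bar\lambda}$.*

*Proof.* Interchange $(S_1,C_1,E)$ with $(S_2,C_2,D)$, and define
$$\tilde f(y,x)=-f(x,y),\qquad\tilde h(y,x,q)=-g(x,y,q),\qquad\tilde g(y,x,p)=-h(x,y,p).$$
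With the first two variables listed in reverse order, the new primal has the constraints of (DP) and the objective $-T$. The new dual has the constraints of (PP) and the objective $-S$. The signs do not affect (i)–(v), so Theorem 3.2 gives (I) and (II). Efficiency follows from (II) and Theorem 3.1 as before. □

## 4. Special Cases

(i) If $k=1$, Remark 3.1 shows that hypothesis (ii) of Theorem 3.2 can be omitted.

(ii) Let $f$ be three times differentiable, and take $h_i=\frac12p_i^T\nabla_{yy}f_i\,p_i$ and $g_i=\frac12q_i^T\nabla_{xx}f_i\,q_i$. Then the differentiability assumptions and hypothesis (v) of Theorem 3.2 hold automatically, and hypothesis (i) asks that each $\nabla_{yy}f_i$ be definite. As noted in [10], the further choice $E=\{0\}$, $D=\{0\}$ gives the second-order programs of Gupta and Kailey [7].

## 5. Conclusions

The strong duality theorem of [10] has been derived, under its original hypotheses, from the single inequality (3). Varying $y$ shows that $\bar p=0$. Varying the constraint value gives $\bar y\in C_2$, and varying $x$ gives the remaining dual constraint. The last two variations also give the equality of the objective values. No multiplier rule or subdifferential calculus is needed, and generalized convexity enters only in the assertion that the resulting point is efficient.

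## References

[1] M. S. Bazaraa, J. J. Goode, On symmetric duality in nonlinear programming, Operations Research, **21** (1973), 1-9.

[2] B. D. Craven, B. Mond, On converse duality in nonlinear programming, Operations Research, **19** (1971), 1075-1078.

[3] G. B. Dantzig, E. Eisenberg, R. W. Cottle, Symmetric dual nonlinear programs, Pacific Journal of Mathematics, **15** (1965), 809-812.

[4] I. P. Debnath, S. K. Gupta, I. Ahmad, A note on strong duality theorem for a multiobjective higher order nondifferentiable symmetric dual programs, Opsearch, **53** (2016), 151-156.

[5] J. B. Dennis, Mathematical Programming and Electrical Networks, Technology Press of MIT and Wiley, New York, (1959).

[6] W. S. Dorn, A symmetric dual theorem for quadratic programs, Journal of the Operations Research Society of Japan, **2** (1960), 93-97.

[7] S. K. Gupta, N. Kailey, Second-order multiobjective symmetric duality involving cone-bonvex functions, Journal of Global Optimization, **55** (2013), 125-140.

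[8] M. A. Hanson, A duality theorem in non-linear programming with non-linear constraints, Australian Journal of Statistics, **3** (1961), 64-72.

[9] P. Huard, Dual programs, IBM Journal of Research and Development, **6** (1962), 137-139.

[10] N. Kailey, Sonali, Higher-order symmetric duality in nondifferentiable multiobjective optimization over cones, Filomat, **33** (2019), 711-724.

[11] O. L. Mangasarian, Duality in nonlinear programming, Quarterly of Applied Mathematics, **20** (1962), 300-302.

[12] O. L. Mangasarian, Second and higher-order duality in nonlinear programming, Journal of Mathematical Analysis and Applications, **51** (1975), 607-620.

[13] R. T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, (1970).

[14] S. Sethi, N. Kailey, S. Saini, Modified converse duality for multiobjective higher order Wolfe type dual program with cone constraints, Yugoslav Journal of Operations Research, **33** (2023), 233-237.

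[15] S. K. Suneja, S. Aggarwal, S. Davar, Multiobjective symmetric duality involving cones, European Journal of Operational Research, **141** (2002), 471-479.
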